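# Inference for multivariate mixtures of three or more shifted symmetric components whose locations form a $B_4$ set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $m\ge 3$ translates of one unknown centrally symmetric distribution on $\mathbb R^d$. We prove that if the sums of four locations are pairwise distinct, then the mixture is identifiable for all positive weights and every symmetric component. For $m=3$, no weaker condition on the locations gives this conclusion. Under the same condition, every representation with fewer than $m(m-1)/8$ components arises from the true one by moving a symmetric convolution factor from the component to the mixing distribution. The order $m^2$ cannot be improved. With $m$ known, the E-distance estimator is then strongly consistent if the mean is finite, and asymptotically normal if the component also has a square-integrable density.

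**Keywords and phrases:** $B_4$ set, E-distance, Identifiability, Multivariate symmetry, Semiparametric mixtures.

## 1. INTRODUCTION

Finite mixtures are a standard description of data drawn from several unobserved groups [10]. A parametric form for the groups is often hard to justify, but without one the mixture cannot be decomposed unless some other structure is assumed. Conditional independence of the coordinates is one such structure [5]. Symmetry is another; see [15] for a survey.

Under symmetry, the usual model is

$$G(x)=\sum_{j=1}^m\lambda_jF(x-\mu_j),\qquad x\in\mathbb R^d,\tag{1}$$

where $F$ is unknown and symmetric about the origin. For $d=1$, Bordes, Mottelet and Vandekerkhove [2] and Hunter, Wang and Hettmansperger [7] proved identifiability when $m=2$ and the weights are unequal. For $m=3$, it is shown in [7] that identifiability holds for all positive weights if

$$\frac{\mu_2-\mu_1}{\mu_3-\mu_2}\notin\Big\{\frac13,\frac12,1,2,3\Big\},\qquad \mu_1<\mu_2<\mu_3.\tag{2}$$

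The same paper conjectures that almost all parameters are identifiable for every $m$. Ge, Guo, Wang and Zhang [4, Theorem 2.1] extended the two-component theorem to $\mathbb R^d$ and left $m\ge3$ open. Balabdaoui and Butucea [1] allow any $m$ on the line, but require a Pólya frequency component. We know of no explicit identifiability condition for $m\ge4$ under symmetry alone.

This article gives one condition that works for all $m\ge3$ and all $d$: the sums of four locations should be pairwise distinct. It does not involve the weights or $F$, and for three points on a line it is exactly (2). The conjecture of [7] is a consequence, but the condition also certifies individual configurations, including lattice configurations, about which an almost-everywhere statement says nothing. Under this condition we further describe all competing representations with fewer than $m(m-1)/8$ components, and we show that the description fails before $m^2+m$ components.

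Our starting point is the observation in [7] that two mixing distributions can be confused exactly when one, after reflection, symmetrizes the other. Symmetrizers form a convex set, a fact used in [8, 9] to study their variance and entropy. The question is also one of recovering a measure from its Fourier phase, which Hayes [6] treated for signals on a prescribed finite grid. Distinct pairwise differences are used in [13] for the companion problem of recovery from the Fourier modulus. The new ingredient here is a combinatorial theorem on the support of a symmetrizer (Lemma A.1).

Section 2 states the identifiability results. Section 3 treats estimation, and Section 4 gives examples and establishes sharpness. Section 5 lists open questions. The remaining proofs are in Appendices A, B and C.

## 2. MODEL AND IDENTIFIABILITY

Let $\mathcal F$ be the set of probability measures on $\mathbb R^d$ that are invariant under $x\mapsto-x$. For a finite measure $Q$, write $\check Q$ for its reflection and $\phi_Q(t)=\int e^{\mathrm it^\top x}Q(dx)$. Model (1) reads

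$$G=P*F,\qquad P=\sum_{j=1}^m\lambda_j\delta_{\mu_j},\qquad F\in\mathcal F,$$

where the $\lambda_j$ are positive and sum to one, and the $\mu_j$ are distinct. Working with $P$ removes label switching.

Suppose that also $G=Q*F'$, with $Q$ finitely supported and $F'\in\mathcal F$. Then $\phi_P\overline{\phi_Q}\,\phi_F=|\phi_Q|^2\phi_{F'}$ is real. Since $\phi_F$ is real and nonzero near the origin, the analytic function $\operatorname{Im}(\phi_P\overline{\phi_Q})$ vanishes there, and hence everywhere. Therefore

$$P*\check Q=\check P*Q.\tag{3}$$

Conversely, if a probability measure $Q$ satisfies (3), then

$$F=Q*\check Q,\qquad F'=P*\check Q\tag{4}$$

belong to $\mathcal F$ and $P*F=Q*F'$. This is the argument behind [7, Theorem 1].

We impose the following condition, which is classical in additive number theory [11].

**Definition.** The locations form a *$B_4$ set* if the sums $\mu_i+\mu_j+\mu_k+\mu_l$, $1\le i\le j\le k\le l\le m$, are pairwise distinct.

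Adding copies of $\mu_1$ shows that the sums of two, and of three, locations are then distinct as well.

**Theorem 2.1.** *Let $m\ge3$ and $d\ge1$, and let the locations of $P$ form a $B_4$ set. Suppose that $P*F=Q*F'$, where $F,F'\in\mathcal F$ and $Q$ is a probability measure supported on $m'$ points.*

*(i) If $m'\le m$, then $Q=P$ and $F'=F$.*

*(ii) If $m'<m(m-1)/8$, then there is a finitely supported $S\in\mathcal F$ such that $Q=P*S$ and $F=S*F'$.*

The proof appears in Appendix A. Nothing is assumed about the locations of $Q$, and no moments or densities are needed. For $m=3$, part (i) follows from [7] by projection, so the new cases are $m\ge4$.

The ambiguity in (ii) is unavoidable, because $P*(S*F')=(P*S)*F'$. The theorem says that no other ambiguity occurs in the stated range. This determines, for large $m$, how many surplus components are needed to destroy uniqueness.

**Corollary 2.2.** *Let $m\ge17$ and let the locations form a $B_4$ set. For every $F\in\mathcal F$, the pair $(P,F)$ is the only representation of $P*F$ with at most $2m-2$ components. For some $F\in\mathcal F$, there is another representation with $2m-1$ components.*

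The next result shows the limits of Theorem 2.1. It is proved in Section 4.2.

**Proposition 2.3.** *(a) If three distinct points of $\mathbb R^d$ do not form a $B_4$ set, then the conclusion of Theorem 2.1(i) fails for some positive weights on these points and some $F\in\mathcal F$. This can happen even when their sums of three terms are distinct.*

*(b) For every $P$ with $m\ge3$ atoms, there is an identity $P*F=Q*F'$ with $F,F'\in\mathcal F$ and $m'<m^2+m$ in which $Q$ is not of the form $P*S$, $S\in\mathcal F$.*

## 3. ESTIMATION PROCEDURE

### 3.1 E-distance estimator

Let $X_1,\dots,X_n$ be a random sample from $G=P*F$, with $m$ known. Let $\mathcal P_m$ be the set of probability measures supported on at most $m$ points. For $Q=\sum_jq_j\delta_{\nu_j}\in\mathcal P_m$, put

$$\mathcal D_n(Q)=\frac1{n^2}\sum_{r,s=1}^n\sum_{j,k}q_jq_k\big(\|X_r+X_s-\nu_j-\nu_k\|-\|X_r-X_s-\nu_j+\nu_k\|\big).$$

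This is the criterion of [7] when $d=1$ and of [4] when $m=2$. Let $\hat Q_n\in\mathcal P_m$ be any measurable choice with

$$\mathcal D_n(\hat Q_n)\le\inf_{Q\in\mathcal P_m}\mathcal D_n(Q)+n^{-2}.$$

The locations are not restricted to a compact set.

As in [3], it is convenient to measure asymmetry in the Fourier domain. Set

$$w(dt)=2c_d^{-1}\|t\|^{-d-1}dt,\qquad c_d=\pi^{(d+1)/2}/\Gamma\big((d+1)/2\big),$$

and let $\|\cdot\|_w$ be the norm of $L^2(w)$. The identity $\int(1-\cos t^\top x)\,w(dt)=2\|x\|$, for which see [14], gives

$$\|u+v\|-\|u-v\|=\int\sin(t^\top u)\sin(t^\top v)\,w(dt).\tag{5}$$

Hence, with $\phi_n$ the empirical characteristic function,

$$\mathcal D_n(Q)=\|M_n(Q)\|_w^2,\qquad M_n(Q)=\operatorname{Im}(\phi_n\overline{\phi_Q}).$$

The population versions are $M(Q)=\phi_F\operatorname{Im}(\phi_P\overline{\phi_Q})$ and $\mathcal D(Q)=\|M(Q)\|_w^2$.

### 3.2 Asymptotic properties

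Write $\theta=(\lambda_1,\dots,\lambda_{m-1},\mu_1,\dots,\mu_m)$, and let $\phi_\theta$ be the characteristic function of the corresponding mixing distribution. Let $\theta_0$ be the parameter of $P$. Let $\hat\theta_n$ be the parameter of $\hat Q_n$, labelled so as to be nearest to $\theta_0$.

**Theorem 3.1.** *Suppose that $m\ge3$, the locations form a $B_4$ set, and $E\|X_1\|<\infty$. Then $\hat\theta_n\to\theta_0$ almost surely.*

To describe the limit law, define

$$\dot M=\phi_F\operatorname{Im}\big(\phi_P\,\overline{\nabla_\theta\phi_{\theta}}\big)\big|_{\theta=\theta_0},\qquad J=\int\dot M\dot M^\top dw,$$

$$\psi(x)=\int\dot M(t)\sum_{j=1}^m\lambda_j\sin\{t^\top(x-\mu_j)\}\,w(dt),\qquad\Sigma=E\,\psi(X_1)\psi(X_1)^\top.$$

**Theorem 3.2.** *Suppose that the assumptions of Theorem 3.1 hold and that $F$ has a square-integrable density. Then $J$ is positive definite, and*

$$\sqrt n(\hat\theta_n-\theta_0)\to N(0,J^{-1}\Sigma J^{-1})\quad\text{in distribution}.$$

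The proofs appear in Appendices B and C. The corresponding results in [4, Theorem 3.4] and [7, Theorem 4] assume stochastic equicontinuity and need an invertible Hessian. Here both properties are derived.

## 4. EXAMPLES

### 4.1 Locations that satisfy the condition

The $B_4$ condition fails exactly when $\sum_jn_j\mu_j=0$ for some integers $n_j$, not all zero, with $\sum_j n_j=0$ and $\sum_j|n_j|\le8$. This gives the following examples for any $m$.

1. The failing configurations form a finite union of linear subspaces of codimension $d$ in $\mathbb R^{md}$. Taking $d=1$, Theorem 2.1(i) proves the conjecture of [7].
2. A relation of the above kind is an affine dependence among at most eight locations. So for $d\ge7$, all locations in general position form a $B_4$ set.
3. Any distinct points on the curve $(s,s^2,s^3,s^4)$ form a $B_4$ set, because four power sums determine four numbers up to order. On the line, $\mu_j=5^j$ is an example.
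4. Independent uniform points of $\{0,1\}^d$ form a $B_4$ set with probability at least $1-m^82^{-d}$. Indeed, there are at most $m^8$ relations, and each has probability at most $2^{-d}$.

### 4.2 Sharpness

*Proof of Proposition 2.3.* (a) A relation among three distinct points involves all three. After relabelling, it reads $(p+q)\mu_2=q\mu_1+p\mu_3$, with positive integers $p,q$ and $p+q\le4$. The points are thus collinear. In a suitable affine coordinate on their line, they form one of the sets in the table below. These are the exceptional spacings found in [7].

| Locations | Weights proportional to | $Q$ | $S$ |
|---|---|---|---|
| $0,1,2$ | $1,1,1$ | $\delta_1$ | $(\delta_{-1}+\delta_0+\delta_1)/3$ |
| $0,1,3$ | $2,3,4$ | $(\delta_1+2\delta_2)/3$ | $(2\delta_{-1}-\delta_0+2\delta_1)/3$ |
| $0,1,4$ | $21,8,27$ | $(7\delta_1+12\delta_2+9\delta_3)/28$ | $(3\delta_{-1}-4\delta_0+3\delta_1)/2$ |

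In each row $P=Q*S$, where $S$ is a symmetric signed measure. So (3) holds with $Q\ne P$, and (4) gives two representations. The ten sums of three elements of $\{0,1,4\}$ are distinct.

(b) Cover the locations by $\lceil m/2\rceil$ pairs $\{a,a'\}$ of distinct locations. Summing over these pairs, put

$$S_0=\sum_{\{a,a'\}}(\delta_{a-a'}+\delta_{a'-a})-\lambda_{\min}\delta_0,\qquad\lambda_{\min}=\min_j\lambda_j.$$

In $P*S_0$, negative contributions occur only at the locations, and each has size at most $\lambda_{\min}$. Each location receives at least $\lambda_{\min}$ from its partner. Hence $P*S_0\ge0$. Normalize it to a probability measure $Q$, which satisfies (3), and take $F,F'$ from (4).

There are at most $m+1$ shifts $a-a'$, and each adds at most $m-1$ new points. So $m'\le m+(m+1)(m-1)<m^2+m$. Finally, $\phi_P$ is nonzero on a dense set, so $Q=P*S$ would force $S$ to be a positive multiple of $S_0$. This is impossible for $S\in\mathcal F$, since $S_0(\{0\})<0$. ∎

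Convolving $F$ and $F'$ with a centred normal law gives the same examples with smooth positive densities.

## 5. DISCUSSION

Together with the two-component theorem of [4], Theorem 2.1 gives an explicit identifiability condition for model (1) with any number of components and in any dimension. The condition can be checked by comparing $\binom{m+3}{4}$ vectors.

Several questions remain. Four is the smallest number of summands that works for all $m\ge3$, but we prove necessity only for $m=3$. We do not know whether distinct sums of two or three locations suffice when $m$ is large. The threshold in Theorem 2.1(ii) lies between $m(m-1)/8$ and $m^2+m$, and its exact value is open. The limit theorems hold at a fixed parameter, and we have not studied the computation or the finite-sample behaviour of the estimator.

## APPENDIX A. IDENTIFIABILITY PROOF

Let $A=\{\mu_1,\dots,\mu_m\}$ be a $B_4$ set. Consider expressions obtained by adding and subtracting elements of $A$, with at most four terms in all. The *reduced form* of such an expression is what remains after cancellation. We use the following fact repeatedly.

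> **(U)** Two such expressions with the same value, and the same excess of added over subtracted terms, have the same reduced form.

Indeed, moving the subtracted terms to the other side gives an equality between two sums of equally many, and at most four, elements of $A$. In particular, a nonzero vector has at most one representation $a-a'$, and so

$$|(A+t)\cap(A-t)|\le1\qquad(t\ne0).\tag{6}$$

**Lemma A.1.** *Let $m\ge4$, and let $K\subset\mathbb R^d$ be a nonempty finite set with $A-K=K-A$. Suppose that $K$ contains none of the sets $(A+t)\cup(A-t)$, $t\in\mathbb R^d$. Then*

$$|K|\ge m(m-1)/8\qquad\text{and}\qquad|K|\ge m+1.$$

*Proof.* For $c\in K$, define a graph $L_c$ on the vertex set $A$, with loops allowed. The pair $\{x,z\}$ is an edge if $x+z-c\in K$, and we then call $x+z-c$ a *neighbour* of $c$. By (U), different edges give different neighbours. Every $x\in A$ lies on an edge, because $c-x\in K-A=A-K$. In particular, $c$ has at least $m/2$ neighbours. Put

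$$U(t)=\{a\in A:a+t\in K\},\qquad\kappa=\max_t|U(t)|.$$

**Step 1: counting neighbours of neighbours.** The count resembles the Moore bound for graphs without short cycles. Fix $c\in K$, and choose a minimal set of edges of $L_c$ covering all vertices. Each chosen edge has a vertex that lies on no other chosen edge. The chosen edges therefore partition $A$ into *blocks* of three kinds: a loop, a single edge joining two vertices, or a star with at least two leaves.

Assign a point $c'\in K\setminus\{c\}$ to the block $C$ if

$$c'-c=x+z-a-y\quad\text{for some }x,z\in A,\ a,y\in C.$$

The reduced form of $c'-c$ then has at least one subtracted term, and all its subtracted terms lie in $C$. By (U), no point is assigned to two blocks. If $N(C)$ points are assigned to $C$, then

$$|K|\ge1+\sum_CN(C).\tag{7}$$

First let $C=\{a,y\}$ be a single edge, or a loop if $a=y$. Then $b=a+y-c\in K$. At least $\lceil(m-|C|)/2\rceil$ edges of $L_b$ meet $A\setminus C$. Each such edge $\{x,z\}$ gives a point $c+x+z-a-y$ of $K\setminus\{c\}$. Hence

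$$N(C)\ge\lceil(m-|C|)/2\rceil\qquad\text{if }|C|\le2.\tag{8}$$

Next let $C$ be a star with centre $a$ and $u\ge2$ leaves. Put $t=a-c$, $V=U(-t)$ and $l=|V|$. The leaves lie in $U(t)$, and $a\in V$. The $l-1$ points $v-t=c+v-a$, $v\in V\setminus\{a\}$, are assigned to $C$, and their only subtracted term is $a$.

Now take a leaf $y$ and a vertex $x\notin V\cup\{y\}$. An edge $\{x,z\}$ of $L_{y+t}$ gives the point

$$x+z-y-t=c+x+z-a-y\in K.\tag{9}$$

Here $z\ne y$, since otherwise $x\in V$. So $y$ remains subtracted in the reduced form of $x+z-a-y$, and no other leaf is subtracted. The points (9) obtained from different leaves thus differ from each other and from the previous $l-1$ points. Each edge covers at most two values of $x$, so each leaf gives at least $(m-l-1)/2$ points. Therefore

$$N(C)\ge l-1+\frac{u(m-l-1)}2=m-2+\frac{(u-2)(m-l-1)}2.\tag{10}$$

In particular, every star satisfies $N(C)\ge m-2$. This follows from (10) if $l<m$, and from $N(C)\ge l-1$ if $l=m$.

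**Step 2: the quadratic bound.** Let

$$\rho=\min\{(m-2)/4,\ (m-\kappa-1)/2\}.$$

By (8), (10) and $l\le\kappa$, every block satisfies $N(C)\ge|C|\rho$. So (7) gives $|K|>m\rho$. If $\kappa\le3(m-1)/4$, then $\rho\ge(m-1)/8$ and the first bound follows.

Suppose instead that $\kappa>3(m-1)/4$, and choose $t$ with $|U(t)|=\kappa$. If $U(-t)=A$, then $\kappa=m$ and $U(t)=A$ too, contrary to the hypothesis. So we may fix $x\in A\setminus U(-t)$. For each $y\in U(t)$, an edge $\{x,z_y\}$ of $L_{y+t}$ gives a point

$$b_y=x+z_y-y-t\in K,$$

and $z_y\ne y$ because $x-t\notin K$.

If $c'=v+v'-b_y$ is a neighbour of $b_y$, with $v,v'\in A$, then

$$c'+x-t=v+v'+y-z_y.$$

Since $z_y\ne y$, the element $y$ is an added term in the reduced form of the right side. By (U), this reduced form is determined by $c'$, and it has at most three added terms. So a given $c'\in K$ is a neighbour of $b_y$ for at most three values of $y$. Every $b_y$ has at least $m/2$ neighbours, and hence

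$$|K|\ge\kappa m/6>m(m-1)/8.$$

**Step 3: the bound $m+1$.** For $m\ge5$, take any $c\in K$. For $m=4$, we choose $c$ so that the blocks are not two single edges, as follows.

Take a linear functional $\ell$ that is injective on $A+A$, and number the elements of $A$ so that $\ell(a_1)<\dots<\ell(a_4)$. Replacing $\ell$ by $-\ell$ and renumbering if necessary, we may assume that $\ell(a_2+a_3)<\ell(a_1+a_4)$. Comparing the maxima of $\ell$ on $A-K$ and $K-A$ gives

$$\max_K\ell+\min_K\ell=\ell(a_1+a_4).$$

Let $c$ maximize $\ell$ on $K$. Every edge $\{x,z\}$ of $L_c$ then has $\ell(x+z)\ge\ell(a_1+a_4)$. Two edges covering $A$ would give $\ell(a_1+a_2+a_3+a_4)\ge2\ell(a_1+a_4)$, a contradiction.

Suppose first that there are at least two blocks. By (7), it is enough to show that $\sum_CN(C)\ge m$.

- If no block is a star and $m\ge5$, then (8) gives $N(C)\ge2\ge|C|$ for every block.
- If no block is a star and $m=4$, then there are at least two loops, each with $N(C)\ge2$.
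- If some block is a star, it contributes at least $m-2$. Any other block contributes at least $2$, because a single edge can occur beside a star only when $m\ge5$.

It remains to treat a single block, which must be a star with $m-1$ leaves. Use the notation $a,t,V,l$ of Step 1. Then $K$ contains $(A\setminus\{a\})+t$ and $c=a-t$. We have $t\ne0$, since otherwise $A\subset K$. If $l\ge3$, then (6) gives

$$|K|\ge(m-1)+l-1\ge m+1.$$

If $l\le2$, then for each leaf $y$ there is some $x\notin V\cup\{y\}$. This gives a point $c_y=x+z-y-t$ as in (9), with $x,z\ne y$. By Step 1, the point $c$ and the points $c_y$ are $m$ distinct elements of $K$.

At most two of these $m$ points lie in $A+t$. Indeed, $c_y=v+t$ with $v\in A$ means that $2t=x+z-y-v$, so $y$ is a subtracted term in the reduced form of $2t$. This is possible for at most two leaves. If also $c=v'+t$ with $v'\in A$, then $2t=a-v'$, and it is possible for at most one leaf.

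Thus $K$ has at least $m-2$ points outside $A+t$ and at least $m-1$ points inside it. Hence $|K|\ge2m-3\ge m+1$. ∎

**Lemma A.2.** *Let $m\ge3$. Let $Q\ne0$ be a finite nonnegative measure that is supported on $m'$ points and satisfies (3). If $m'\le m$, then $Q$ is a multiple of $P$. If $m'<m(m-1)/8$, then $Q=P*S$ for a finitely supported, symmetric, nonnegative measure $S$.*

*Proof.* Let $K$ be the support of $Q$.

For $m=3$, the second assertion is vacuous. For the first we use [7, Theorem 1 and Corollary 1]: if a law $P_1$ on the line has three atoms satisfying (2), then $P_1$ is the only law $Q_1$ on at most three points for which $P_1*\check Q_1$ is symmetric about zero. Normalize $Q$, and choose a linear functional that is injective on $A\cup K$ and on the fourfold sums of $A$. The image of $A$ is a $B_4$ set, so it satisfies (2). The images of $P$ and $Q$ therefore coincide, and so $Q=P$.

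Let $m\ge4$. We show by induction on $|K|$ that $Q=P*S$, with $S$ as in the statement, whenever

$$|K|<\max\{m+1,\ m(m-1)/8\}.$$

Since $P$ and $Q$ are nonnegative, taking supports in (3) gives $A-K=K-A$. By Lemma A.1, $K$ contains the support of $R=P*(\delta_t+\delta_{-t})$ for some $t$. The measure $R$ satisfies (3), which is linear in $Q$.

Let $\varepsilon>0$ be the minimum of $Q(\{b\})/R(\{b\})$ over the atoms $b$ of $R$. Then $Q-\varepsilon R$ is nonnegative, satisfies (3), and has fewer atoms than $Q$. Either it is zero or the induction hypothesis applies to it. In both cases $Q=P*S$.

If $S$ has an atom at some $t\ne0$, then $K\supset(A+t)\cup(A-t)$. By (6),

$$|K|\ge2m-1.\tag{11}$$

So when $|K|\le m$, the measure $S$ is a multiple of $\delta_0$. ∎

*Proof of Theorem 2.1.* By Section 2, $Q$ satisfies (3). Lemma A.2 gives $Q=P*S$, and comparing total masses shows that $S\in\mathcal F$. In case (i), $S=\delta_0$. It follows that

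$$\phi_P(\phi_F-\phi_S\phi_{F'})=0.$$

The function $\phi_P$ is analytic and not identically zero, so it is nonzero on a dense set. By continuity, $F=S*F'$. ∎

*Proof of Corollary 2.2.* For $m\ge17$ we have $2m-2<m(m-1)/8$. So Theorem 2.1(ii) applies, and (11) forces $S=\delta_0$. For the second assertion, take $t=(\mu_1-\mu_2)/2$, $S=(\delta_t+\delta_{-t})/2$ and $F=S*F'$ with any $F'\in\mathcal F$. Then $P*S$ has exactly $2m-1$ atoms. ∎

## APPENDIX B. CONSISTENCY PROOF

*Proof of Theorem 3.1.* The function $Z_n=\phi_n-\phi_G$ is an average of independent, identically distributed, centred elements of $L^2(w)$, and

$$nE\|Z_n\|_w^2=\int(1-|\phi_G|^2)\,dw=2E\|X_1-X_2\|<\infty.\tag{12}$$

By the strong law in a separable Hilbert space, $\|Z_n\|_w\to0$ almost surely. For every $Q\in\mathcal P_m$ we have $\|M_n(Q)-M(Q)\|_w\le\|Z_n\|_w$, and $M(P)=0$. Therefore

$$\mathcal D(\hat Q_n)^{1/2}\le2\|Z_n\|_w+n^{-1}\to0\quad\text{almost surely}.$$

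It suffices to show that $Q_r\in\mathcal P_m$ and $\mathcal D(Q_r)\to0$ imply $Q_r\to P$ weakly. Convergence of the parameters then follows, because $P$ has exactly $m$ atoms.

Write $Q_r=\sum_{j=1}^mq_{rj}\delta_{\nu_{rj}}$. From any subsequence we can extract a further one along which $q_{rj}\to q_j$, and each of the sequences $\nu_{rj}$ and $\nu_{rj}\pm\nu_{rk}$ either converges or tends to infinity in norm.

The signed measure $\Delta_r=G*\check Q_r-\check G*Q_r$ has Fourier transform $2\mathrm iM(Q_r)$. For every smooth, compactly supported $f$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\sup_{v\in\mathbb R^d}\Big|\int f(x-v)\,\Delta_r(dx)\Big|\le C_f\,\mathcal D(Q_r)^{1/2}\to0.\tag{13}$$

Suppose that $q_k>0$ and that $v_r=\nu_{rk}$ tends to infinity in norm. Let $R$ and $R'$ be the vague limits of $Q_r*\delta_{-v_r}$ and $Q_r*\delta_{v_r}$. Then $R\ne0$. No index $j$ contributes to both limits, so $R$ and $R'$ have at most $m$ atoms together.

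Taking $v=v_r$ in (13) gives $G*\check R'=\check G*R$. Cancelling $\phi_F$ near the origin and using analyticity, we obtain

$$P*\check R'=\check P*R,$$

and, by reflection, $P*\check R=\check P*R'$. Consequently $R*\delta_v+R'*\delta_{-v}$ satisfies (3) for every $v$. By Lemma A.2, its support is $A$ for every $v$, which is impossible for large $\|v\|$.

Hence every atom with positive limiting weight converges, and $Q_r$ tends weakly to some $Q\in\mathcal P_m$. Taking $v=0$ in (13) and cancelling $\phi_F$ as before shows that $Q$ satisfies (3). Lemma A.2 gives $Q=P$. ∎

## APPENDIX C. ASYMPTOTIC NORMALITY PROOF

*Proof of Theorem 3.2.* We follow the minimum distance argument of Pollard [12], and write $M(\theta)$, $M_n(\theta)$ and $\mathcal D_n(\theta)$ for $\theta$ near $\theta_0$.

**Differentiability.** Near $\theta_0$ we have $\|\nabla_\theta\phi_\theta(t)\|\le C\|t\|$. Moreover,

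$$\int\phi_F(t)^2\|t\|^2\,w(dt)<\infty,$$

because $\|t\|^{1-d}$ is integrable near zero and $\phi_F\in L^2(dt)$. By dominated convergence,

$$\|M(\theta)-\dot M^\top(\theta-\theta_0)\|_w=o(\|\theta-\theta_0\|).\tag{14}$$

**Nonsingularity.** Suppose that $h^\top Jh=0$. The derivative of $\phi_\theta$ at $\theta_0$ in the direction $h$ has the form

$$g(t)=\sum_{j=1}^m(\alpha_j+\mathrm i\lambda_jt^\top\beta_j)e^{\mathrm it^\top\mu_j},\qquad\sum_{j=1}^m\alpha_j=0,$$

where $h=(\alpha_1,\dots,\alpha_{m-1},\beta_1,\dots,\beta_m)$. The function $\phi_P\bar g-\overline{\phi_P}g$ vanishes near the origin, and hence everywhere.

The frequencies $\mu_j-\mu_k$, $j\ne k$, are nonzero and distinct. Exponentials with distinct frequencies are linearly independent over the polynomials. Taking the coefficient of $e^{\mathrm it^\top(\mu_j-\mu_k)}$ therefore gives

$$\lambda_j\alpha_k-\lambda_k\alpha_j-\mathrm i\lambda_j\lambda_kt^\top(\beta_j+\beta_k)\equiv0\qquad(j\ne k).$$

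So $\alpha$ is proportional to $\lambda$, and thus $\alpha=0$. Also $\beta_j+\beta_k=0$ for all $j\ne k$, and since $m\ge3$ every $\beta_j$ is zero. Hence $h=0$, and $J$ is positive definite.

**Expansion.** Put $\eta_n=M_n(\theta_0)=\operatorname{Im}(Z_n\overline{\phi_P})$. By (12), $\|\eta_n\|_w=O_P(n^{-1/2})$. Let

$$\omega_\delta(t)=\sup_{\|\theta-\theta_0\|\le\delta}|\phi_\theta(t)-\phi_P(t)|.$$

For small $\delta$ we have $\omega_\delta\le2$, and $\omega_\delta\to0$ pointwise as $\delta\to0$. By (12) and dominated convergence,

$$nE\sup_{\|\theta-\theta_0\|\le\delta}\|M_n(\theta)-M(\theta)-\eta_n\|_w^2\le\int(1-|\phi_G|^2)\,\omega_\delta^2\,dw\to0$$

as $\delta\to0$, uniformly in $n$. Together with (14), this shows that whenever $\theta_n\to\theta_0$ in probability,

$$\|M_n(\theta_n)-\eta_n-\dot M^\top(\theta_n-\theta_0)\|_w=o_P(n^{-1/2}+\|\theta_n-\theta_0\|).\tag{15}$$

By Theorem 3.1, (15) applies to $\hat\theta_n$. Since $\|M_n(\hat\theta_n)\|_w\le\|\eta_n\|_w+n^{-1}$ and $J$ is positive definite, we obtain $\hat\theta_n-\theta_0=O_P(n^{-1/2})$.

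**Limit law.** The minimizer of $\|\eta_n+\dot M^\top(\theta-\theta_0)\|_w^2$ is

$$\tilde\theta_n=\theta_0-J^{-1}\int\dot M\eta_n\,dw=\theta_0-J^{-1}\frac1n\sum_{r=1}^n\psi(X_r).$$

It also satisfies $\tilde\theta_n-\theta_0=O_P(n^{-1/2})$. Applying (15) to both $\hat\theta_n$ and $\tilde\theta_n$, and using the Pythagorean identity, we get

$$\mathcal D_n(\hat\theta_n)-\mathcal D_n(\tilde\theta_n)=(\hat\theta_n-\tilde\theta_n)^\top J(\hat\theta_n-\tilde\theta_n)+o_P(n^{-1}).$$

With probability tending to one, the left side is at most $n^{-2}$. Hence $\hat\theta_n=\tilde\theta_n+o_P(n^{-1/2})$.

Finally, (5) and the Cauchy–Schwarz inequality give $\|\psi(x)\|^2\le C(1+\|x\|)$, so $\Sigma$ is finite. Also $E\psi(X_1)=\int\dot M\,M(\theta_0)\,dw=0$. The central limit theorem completes the proof. ∎
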